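# Balanced Books for Kelly Bettors: Profit with Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction market with Kelly bettors clears at the crowd's mean belief and earns nothing. We show that it can keep this price and still profit, provided it may sell tickets that are partly refunded when they lose. For any finite number of outcomes and any crowd of Kelly bettors with full-support beliefs, we construct a balanced book whose price for small bets is exactly the wealth-weighted mean belief. In every outcome, it earns at least half the riskless profit of a bookmaker who sets personal odds for each bettor. The factor $1/2$ is optimal, even with no requirement on prices.

If the book may depend on the crowd only through its mean, the optimal factor is $0.2162\ldots$. It is attained by a commission on the gap between the arithmetic and geometric means of the payout. Finally, we give an online algorithm that quotes a smoothed running mean of beliefs and, when wealth is bounded, never loses more than a prescribed amount. For i.i.d. bettors with a known lower bound on the expected wealth-weighted belief in each outcome, it attains the factor $1/2$ up to $\widetilde O(\sqrt T)$ with high probability.

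## 1 Introduction

The operator of a market on a future event may want a forecast or an income. With Kelly bettors, fair odds clear at the wealth-weighted mean belief, but leave nothing for the operator. An overround yields an income, but drives away moderate bettors and detaches the prices from the mean.

Zhu, Soen, Cheung and Xie (2024) analysed this tension for binary fixed odds and concluded that the two goals are incompatible. They set aside markets that both charge a margin and learn the crowd's belief, and left open the trade-off between the goals and the non-binary case. This raises three questions. How much profit must be given up if the price has to equal the mean belief? Which ways of charging leave the price undistorted? Can an operator with no opinion and almost no capital learn to run such a market?

**Related work.** The identity between the fair clearing price and the mean belief appears in Wolfers and Zitzewitz (2006) and Beygelzimer et al. (2012), who also treat fractional Kelly bettors. Their operator makes no profit. Levitt (2004) contrasts balancing the book with taking a position against the crowd. Zhu et al. (2024) study optimal fixed odds, and show that more dispersed beliefs raise profit.

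Several designs let the operator earn money. Othman et al. (2013) use prices that sum to more than one. Amini et al. (2023) and Chen et al. (2026) add fees to automated market makers. The wagering mechanisms of Chen et al. (2014) let the centre profit from disagreement. Bhatt et al. (2025) and Tal and Sabag (2025) find optimal odds against adversarial gamblers. To our knowledge, none of these secures a fixed share of the available profit while holding the price at the mean belief.

The closest profit guarantee is due to Bergemann et al. (2023). In one-dimensional screening with quadratic cost, they show that a seller can secure a quarter of the surplus, and that Pareto distributions rule out more. When beliefs are close together, our benchmark is about half the surplus, so their $1/4$ corresponds to our $1/2$. Theorem 3.3 adapts their Pareto argument. Our positive results must also handle many outcomes and logarithmic utility, hold in every outcome, and respect a prescribed price.

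**Our contributions.** We keep the Kelly bettors of Zhu et al. and enlarge the set of tickets on sale. The benchmark $D^\star$ is the largest riskless profit of a bookmaker who sees each belief and offers each bettor a personal book. Table 1 lists the results.

*Table 1. Share of $D^\star$ earned in every outcome, in the worst case over crowds.*

| Market | May depend on | Price is the mean belief? | Share | Result |
|---|---|---|---|---|
| Fair odds at the mean | mean | Y | $0$ | known |
| Binary fixed odds | whole crowd | not required | $0$ | Thm 3.3 |
| Any mechanism | whole crowd | not required | $\le 1/2$ | Thm 3.3 |
| **Book (4)** | whole crowd | **Y** | $\mathbf{1/2}$ | Thm 3.2 |
| Any mechanism | mean | not required | $\le 0.2162\ldots$ | Thm 4.2 |
| **Book (6)** | mean | **Y** | $\mathbf{0.2162\ldots}$ | Thm 4.1 |

Our main result is that an exact forecast does not lower the worst-case share of riskless profit (Section 3). We then characterise the books that balance precisely when their price is the mean belief (Section 4), and learn the share $1/2$ online (Section 5).

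These results concern profit from disagreement among bettors. Profit from a bookmaker's own superior information does conflict with quoting the mean, as we explain in Section 3. Proofs are in the supplementary material.

## 2 Betting Markets

There are $n\ge2$ outcomes. Let $\Delta$ be the set of probability vectors with positive entries, and let $\mathbf 1$ be the all-ones vector. Products, ratios, powers and logarithms of vectors are taken entrywise.

A bettor has wealth $w>0$ and a fixed belief $p\in\Delta$. A *crowd* is the wealth-weighted distribution of beliefs, and $m=\mathbb E[p]$ is its *mean belief*. Wealth and belief may be correlated.

### 2.1 Books and Kelly bettors

A *ticket* $Z\in\mathbb R_+^n$ pays $Z_i$ if outcome $i$ occurs. For instance, $(1.2,\,0.7)$ sold for one dollar is a bet on the first outcome with a 70% refund on losing.

A *book* assigns a cost $P(Z)$ to each ticket. We require $P$ to be continuous, convex, positively homogeneous and positive away from $0$, with $P(\mathbf 1)=1$. A book therefore needs no knowledge of wealth, and splitting an order never makes it cheaper.

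Bettors pay up front and may keep any amount in cash. A Kelly bettor (Kelly, 1956) ends with the wealth vector $wX(p)$, where the *response* is

$$X(p)=\arg\max\{\,p\cdot\log Z : P(Z)\le1\,\}.\tag{1}$$

By the first-order condition for this concave problem, a positive vector $X$ is the response if and only if

$$P(X)\le 1\quad\text{and}\quad \sum_i p_iZ_i/X_i\le P(Z)\ \text{ for all }Z.\tag{2}$$

Fair odds $a\in\Delta$ give $P(Z)=a\cdot Z$ and $X(p)=p/a$. The binary fixed odds of Zhu et al., with $a_1+a_2\ge1$, give

$$P(Z)=\min(Z_1,Z_2)+a_1(Z_1-Z_2)_++a_2(Z_2-Z_1)_+ .$$

In both cases a refund costs its face value. Our books sell refunds for less, which gives cautious bettors better terms.

**Definition 2.1.** A book *quotes* $a\in\Delta$ if $P$ is differentiable at $\mathbf 1$ with gradient $a$. Its profit per unit of wealth in outcome $i$ is $u_i=1-\mathbb E[X_i(p)]$. It is *balanced* if $u_1=\dots=u_n$.

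The quote is the price, with no spread, of bets that are small relative to wealth. Larger bets get worse terms, since convexity gives $P(Z)\ge a\cdot Z$. By (2), $X(p)=\mathbf 1$ exactly when $p$ is a subgradient of $P$ at $\mathbf 1$. Hence a book quotes $a$ exactly when $a$ is the only belief at which a bettor takes no position.

### 2.2 The bookmaker: how much profit is there?

For $p,g\in\Delta$, define

$$d(p,g)=1-\Big(\sum_i\sqrt{p_ig_i}\Big)^2,\qquad D(g)=\mathbb E[d(p,g)],\qquad D^\star=\min_{g\in\Delta} D(g).$$

**Proposition 2.2.**

1. For a bookmaker with belief $g$, the maximum over all books of the expected profit $1-g\cdot X(p)$ is $d(p,g)$. It is attained by fair odds proportional to $\sqrt{pg}$.
2. If every belief may be offered its own book, the maximum of $\min_iu_i$ is $D^\star$.
3. Suppose a menu of prepaid tickets, with arbitrary prices, earns expected profit at least $cw$ under $g$ from the bettor $(w,p)$, for every $w>0$. Then $c\le d(p,g)$.

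Part 1 extends the optimal fair price of Zhu et al. to $n$ outcomes. Part 3 says that stake limits and quantity discounts cannot guarantee more without information about wealth.

Our impossibility results hold even if wealth is known. Give every bettor wealth one, and call a measurable map $X:\Delta\to(0,\infty)^n$ a *mechanism* if

$$p\cdot\log X(p)\ge\max\{0,\ p\cdot\log X(p')\}\quad\text{for all }p,p'\in\Delta.\tag{3}$$

The optimal choices from any voluntary menu of bets satisfy (3). Randomisation does not help: replacing a random payout by its geometric mean preserves incentives and does not lower any expected $u_i$.

## 3 Equilibria at the Mean Belief

We use one parameter per outcome in addition to the quote. For $\gamma\in[0,1]$, let

$$\varphi_\gamma(x)=\begin{cases}1-\gamma(1-x^2)/2,&0\le x\le1,\\ 2x-1-\log x,&x\ge1.\end{cases}$$

For $a\in\Delta$ and a vector $\gamma\in[0,1]^n$, define

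$$P_{a,\gamma}(Z)=\inf_{k>0}\ k\sum_ia_i\,\varphi_{\gamma_i}(Z_i/k).\tag{4}$$

This has the form of Amemiya's formula for an Orlicz norm. The bettor chooses a base payout $k$, pays to raise it in some outcomes, and is credited for lowering it in others. The parameter $\gamma_i$ sets the credit for outcome $i$.

**Lemma 3.1.** *The function $P_{a,\gamma}$ is a book that quotes $a$. Its response has the form*

$$X_i(p)=\tfrac12\,(k+p_i/a_i)+J_i,$$

*where $k\in(0,1]$ and $J\in[-\frac12,\frac12]^n$ are continuous in $(p,\gamma)$. We have $J_i\ge0$ if $\gamma_i=0$, and $J_i\le0$ if $\gamma_i=1$. Moreover,*

$$\tfrac12(1-k)\ \ge\ \tfrac12\,d(p,a)+\sum_ja_j\gamma_jJ_j.\tag{5}$$

Each bettor thus places half of the fair-odds Kelly bet, pays a fee $(1-k)/2$, and adds a correction $J$. At $a=m$, the half-Kelly bets cancel across the crowd. The sign conditions let us choose $\gamma$ so that the corrections cancel too. That one choice both balances the book and removes the last term of (5) on average.

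**Theorem 3.2 (Profit with prediction).** *For every $n\ge2$ and every crowd, there is $\gamma\in[0,1]^n$ such that $P_{m,\gamma}$ quotes the mean belief $m$, is balanced, and earns*

$$u_i\ \ge\ \tfrac12D(m)\ \ge\ \tfrac12D^\star\qquad\text{in every outcome } i.$$

Dropping the forecast, the balance and the restriction to books does not improve the constant.

**Theorem 3.3.** *For every $n\ge2$ and $\eta>0$, there is a crowd with $D^\star=D(m)>0$ on which every mechanism satisfies*

$$\min_iu_i\le m\cdot u\le(\tfrac12+\eta)D^\star .$$

*For $n=2$, the crowd can be chosen so that all fixed odds also satisfy $m\cdot u\le\eta D^\star$.*

So a riskless book that quotes the mean can earn arbitrarily many times the expected profit of the Stackelberg odds of Zhu et al. with $g=m$.

**Example: a polarised crowd.** Let two equally wealthy groups assign probabilities $0.75$ and $0.25$ to the first of two outcomes. Then $m=(\frac12,\frac12)$ and $D^\star\approx0.067$. The book balances at $\gamma_1=\gamma_2\approx0.912$. Each dollar returns about $1.211$ if the bettor's favourite wins and $0.711$ otherwise. The bookmaker keeps about $0.039$ per dollar in either outcome.

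**The bookmaker's own belief.** An informed bookmaker with $g\ne m$ might aim for $D(g)$. The function $\sqrt{d(p,g)}$ is the operator-norm distance between the projections onto $\sqrt p$ and $\sqrt g$. Minkowski's inequality therefore gives

$$\sqrt{D(g)}\le\sqrt{D(m)}+\sqrt{d(m,g)} .$$

Theorem 3.2 captures half of $D(m)$. The second term is the bookmaker's private edge, and no share of it can be guaranteed: if everyone believes $m$, a book quoting $m$ takes no bets. This part of the conflict identified by Zhu et al. persists for all books.

## 4 Markets with Fixed Rules

The vector $\gamma$ is tuned to the crowd. An exchange may prefer to fix its rules in advance and let only the price move.

Write $G_a(Z)=\prod_iZ_i^{a_i}$. For $\lambda\in(0,1]$, define the *AM–GM book*

$$P^\lambda_a(Z)=a\cdot Z+\frac{1-\lambda}{\lambda}\,\big(a\cdot Z-G_a(Z)\big).\tag{6}$$

It charges fair value plus a commission on the gap between the two means. Let $\lambda^\star=0.6838\ldots$ be the unique root in $(0,1)$ of $\lambda+\lambda^2+\log(1-\lambda)=0$, and put

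$$\rho^\star=\lambda^\star(1-\lambda^\star)=0.2162\ldots$$

**Theorem 4.1.** *The book $P_a^\lambda$ quotes $a$. For every crowd, it is balanced if and only if $a=m$. With $a=m$ and $\lambda=\lambda^\star$, it earns at least $\rho^\star D(m)\ge\rho^\star D^\star$ in every outcome.*

Under this commission, a Kelly bettor places exactly a $\lambda$-fraction of the fair-odds bet and pays a fee. The clearing price is therefore that of the ordinary prediction market. The next two results show that the constant is optimal and that the form of the commission is forced.

**Theorem 4.2.** *For every $n\ge2$ and $\rho>\rho^\star$, there is $a\in\Delta$ such that no single mechanism has $\min_iu_i\ge\rho D^\star$ for all finitely supported crowds with mean $a$.*

**Theorem 4.3.** *Let a book quote $a$. Suppose that, among finitely supported crowds, it is balanced for exactly those with mean $a$. Then it has the same response as $P^\lambda_a$ for some $\lambda\in(0,1]$.*

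## 5 Online Learning of the Book

**Setting.** Kelly bettors $(w_t,p_t)$ with $w_t\in(0,1]$ arrive at times $t=1,\dots,T$. Each trades once, and all bet on the same event. The bookmaker posts a book and sees only the total ticket bought. A bettor who wants no position is indifferent between cash and the ticket $w_t\mathbf 1$, and we assume that they buy the ticket. Let $U_{t,i}$ be the cumulative profit after round $t$ if outcome $i$ occurs.

**The algorithm.** The inputs are $T$, a loss limit $\varepsilon\in(0,1)$, a failure probability $\delta\in(0,1)$, and $\tau\in(0,1/n]$. Set

$$\Lambda=\log\frac{2nT}{\delta},\qquad b=\frac\Lambda\tau,\qquad K=\frac{22\sqrt{T\Lambda}}{\tau^3},\qquad\zeta=\frac1{4\sqrt T}.$$

We post a geometric mixture of book (4), fair odds and cash, following the product construction of Calderón (1964). For $\theta\in(0,1]$, let $P_{a,\gamma,\theta}$ be the book whose tickets of cost at most one are

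$$\big\{Z\ge0:\ Z\le(A^{1-2\zeta}B^{\zeta})^\theta\text{ for some }A,B\ge0\text{ with }P_{a,\gamma}(A)\le1,\ a\cdot B\le1\big\}.\tag{7}$$

The fair-odds component makes each ticket reveal its buyer's belief, and $\theta$ limits exposure. We learn $\gamma$ with virtual queues (Neely, 2010).

> **Algorithm 1.** Start with $Q_0=0\in\mathbb R^n$ and $r_0=H_0=\varepsilon$. In round $t$:
>
> 1. Set the quote $\displaystyle a_t=\frac{b\mathbf 1+\sum_{s<t}w_sp_s}{nb+\sum_{s<t}w_s}$.
> 2. Set $\gamma_t$ to $Q_{t-1}/\sqrt T$, with each entry clipped to $[0,1]$.
> 3. Set $\theta_t=\min\{1,\ H_{t-1}/(2K),\ \tfrac12r_{t-1}\min_ia_{t,i}\}$.
> 4. Post $P_{a_t,\gamma_t,\theta_t}$, and recover $(w_t,p_t)$ from the ticket.
> 5. Compute $J_t$ from $(p_t,a_t,\gamma_t)$ as in Lemma 3.1, and set $Q_t=Q_{t-1}+w_tJ_t$.
> 6. Update the reserve $r_t=\varepsilon+\min_iU_{t,i}$ and its maximum $H_t=\max(H_{t-1},r_t)$.

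**Theorem 5.1.**

1. *For every sequence of bettors as above, Algorithm 1 is well defined and quotes $a_t$ in round $t$. Moreover, $U_{t,i}>-\varepsilon$ for all $t$ and $i$.*
2. *Suppose also that the bettors are i.i.d. with $\mathbb E[w_1p_{1,i}]\ge\tau$ for all $i$. Let $m$ and $D$ refer to their wealth-weighted crowd. With probability at least $1-\delta$, we have $\|a_t-m\|_\infty\le3\tau^{-1}\sqrt{\Lambda/t}$ for all $t\le T$, and*

$$\min_iU_{T,i}\ \ge\ \tfrac12\,T\,\mathbb E[w_1]\,D(m)-K\Big(2+6\log\frac{3K}{\varepsilon}\Big).$$

**Regret.** For fixed $\tau$, the shortfall is $\widetilde O(\sqrt T)$, and it depends only logarithmically on the initial capital. The guarantee is for realised profit in every outcome. The algorithm needs no belief $g$ and no estimate of individual wealth. Applying Theorem 3.3 in each round shows that no algorithm can guarantee a larger share in expectation.

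## 6 Conclusion

With partly refunded tickets, a market of Kelly bettors can quote its mean belief and collect half the riskless profit of personalised odds. No mechanism guarantees more. When the book depends only on the mean, the best share is $\rho^\star$.

The analysis assumes exact Kelly behaviour and no cost to committing wealth until settlement. Open directions include: (i) noisy or non-logarithmic bettors; (ii) bettors who revise their beliefs after seeing the quote; and (iii) the optimal additive term in Theorem 5.1.

## Impact Statement

Forecasting markets that fund themselves could operate where no sponsor exists. Their income still comes from bettors, and our books reward placing an entire bankroll with the operator. Any deployment would need safeguards for deposits and against gambling harm.

# Supplementary Material

When a quote $a$ is fixed, we write $L=p/a$ and $\beta=\sum_i\sqrt{p_ia_i}$. Thus $a\cdot L=1$, $a\cdot\sqrt L=\beta$ and $d(p,a)=1-\beta^2$.

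## A Proof of Proposition 2.2

**Part 1.** Taking $Z=\mathbf 1$ in (2) gives $\sum_ip_i/X_i\le1$. By Cauchy–Schwarz,

$$1-d(p,g)\le(g\cdot X)\sum_ip_i/X_i\le g\cdot X .$$

Fair odds proportional to $\sqrt{pg}$ have response $X=(\sqrt p\cdot\sqrt g)\sqrt{p/g}$, which gives equality.

**Part 2.** By Part 1, $\min_iu_i\le g\cdot u\le D(g)$ for every $g$. Let $M=\mathbb E[\sqrt p\sqrt p^{\,\top}]$, so that $D(g)=1-\sqrt g^{\,\top}M\sqrt g$.

The entries of $M$ are positive, so its largest eigenvalue has a positive unit eigenvector $\sqrt g$. Hence $D^\star=1-\lambda_{\max}(M)$. For this $g$, the personal odds of Part 1 give $\mathbb E[X]=(M\sqrt g)/\sqrt g=\lambda_{\max}(M)\mathbf 1$.

**Part 3.** Let $W(w)$ be the bettor's final wealth vector and $V(w)=p\cdot\log W(w)$. By assumption, $0<g\cdot W(w)\le(1-c)w$.

A bettor with wealth $w+h$ can copy this purchase, so $V(w+h)\ge p\cdot\log(W(w)+h\mathbf 1)$. Thus $V$ is increasing, and Cauchy–Schwarz gives

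$$V'(w)\ge\sum_i\frac{p_i}{W_i(w)}\ge\frac{1-d(p,g)}{(1-c)w}\quad\text{almost everywhere}.$$

Jensen's inequality gives $V(w)\le\log((1-c)w)+p\cdot\log(p/g)$. Integrating the first bound and letting $w\to\infty$ yields $1-d(p,g)\le1-c$. ∎

## B Proofs of Lemma 3.1 and Theorem 3.2

### Step 1: The book and its quote

Each $\varphi_\gamma$ is convex and nondecreasing, with $\varphi_\gamma(1)=1$ and $\varphi_\gamma(x)\ge x$. So $P=P_{a,\gamma}$ is homogeneous and nondecreasing, and $a\cdot Z\le P(Z)\le\max_iZ_i$. It is convex, being a partial infimum of a jointly convex function. These properties give $|P(Z)-P(Z')|\le\|Z-Z'\|_\infty$. Hence $P$ is a book, and $a$ is a subgradient at $\mathbf 1$.

Taking $k=1$ in (4) gives $P(\mathbf 1+he_i)\le1+a_ih+O(h^2)$ as $h\downarrow0$. Every subgradient $q$ at $\mathbf 1$ therefore satisfies $q\le a$. Homogeneity gives $q\cdot\mathbf 1=1$, so $q=a$.

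### Step 2: The response

For scalars $\gamma\in[0,1]$ and $\ell>0$, define $x_\gamma(\ell)$ and $\Psi_\gamma(\ell)=\ell-\varphi_\gamma(x_\gamma(\ell))$ by the following table.

| Range | $x_\gamma(\ell)$ | $\Psi_\gamma(\ell)$ |
|---|---|---|
| $\ell<\gamma$ | $\sqrt{\ell/\gamma}$ | $(\ell+\gamma)/2-1$ |
| $\gamma\le\ell\le1$ | $1$ | $\ell-1$ |
| $\ell>1$ | $(1+\ell)/2$ | $\log\frac{1+\ell}2$ |

Both functions are jointly continuous in $(\gamma,\ell)$. In each range, $\ell/x_\gamma(\ell)$ is a subgradient of $\varphi_\gamma$ at $x_\gamma(\ell)$.

The function $\Psi_\gamma$ increases strictly from a negative limit to $+\infty$. So there is a unique $k>0$, continuous in $(p,\gamma)$, with

$$\sum_ia_i\Psi_{\gamma_i}(\ell_i)=0,\qquad\text{where }\ell_i=L_i/k.\tag{8}$$

Since $\Psi_\gamma(\ell)\le(\ell-1)/2$, we have $k\le1$.

Put $x_i=x_{\gamma_i}(\ell_i)$ and $X=kx$. By (8), $P(X)\le k\sum_ia_i\ell_i=1$. For any $Z$ and $k'>0$, the subgradient inequality and (8) give

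$$k'\sum_ia_i\varphi_{\gamma_i}(Z_i/k')\ \ge\ \sum_i\frac{a_i\ell_i}{x_i}Z_i-k'\sum_ia_i\Psi_{\gamma_i}(\ell_i)=\sum_i\frac{p_iZ_i}{X_i}.$$

By (2), $X$ is the response.

Let $j_\gamma(\ell)=x_\gamma(\ell)-(1+\ell)/2$ and $J_i=k\,j_{\gamma_i}(\ell_i)$. This gives the stated form of $X$. For $\ell\ge1$ we have $j_\gamma(\ell)=0$. For $\ell<1$ we have $\sqrt\ell=x_1(\ell)\le x_\gamma(\ell)\le x_0(\ell)=1$. The bound and the sign conditions on $J$ follow.

### Step 3: The profit inequality

We claim that

$$\Psi_\gamma(\ell)+\gamma j_\gamma(\ell)\le\sqrt\ell-1.\tag{9}$$

Write $y=\sqrt\ell$ and $c=\sqrt\gamma$.

- If $y>1$, then (9) reads $\log\frac{1+y^2}2\le y-1$. The two sides agree at $y=1$, and the left side has derivative $2y/(1+y^2)\le1$.
- If $c\le y\le1$, the left side is $-(1-y)(1+y)(1-c^2/2)$. The claim follows from $(1+y)(1-c^2/2)\ge1+y-\frac{y^2+y^3}2\ge1$.
- If $y<c$, the left side is $-1+cy+\frac12y^2(1-c^2)$. This is at most $y-1$ because $y(1+c)\le2$.

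Apply (9) to each $\ell_i$, average with weights $a_i$, use (8), and multiply by $k$. This gives

$$\sum_ia_i\gamma_iJ_i\le\beta\sqrt k-k\le\tfrac12(\beta^2-k),$$

which is (5). Lemma 3.1 is proved.

### Step 4: Balancing the book

Take $a=m$ and let $\bar J(\gamma)=\mathbb E[J]$. This map is continuous by dominated convergence. By Brouwer's theorem, the map sending $\gamma$ to $\gamma+\bar J(\gamma)$, clipped to $[0,1]^n$, has a fixed point.

At the fixed point, $\bar J_i=0$ if $0<\gamma_i<1$. If $\gamma_i=0$, the fixed-point equation gives $\bar J_i\le0$, while the lemma gives $\bar J_i\ge0$. The case $\gamma_i=1$ is symmetric. Hence $\bar J=0$.

Since $\mathbb E[p_i/m_i]=1$, we get $u_i=\frac12(1-\mathbb E[k])$ for every $i$. Taking expectations in (5) shows that this is at least $\frac12D(m)$. ∎

## C Proof of Theorem 3.3

**The crowd.** For $s\in(-1,1)$, let $p(s)$ put probability $(1+s)/2$ on outcome 1 and divide the rest equally. Fix $0<s_0<s_1<1$, and put $N=\log(s_1/s_0)$. Let $s$ be symmetric about zero. Give $|s|$ the density $f(s)=2s_0^2/s^3$ on $[s_0,s_1)$ and an atom of mass $s_0^2/s_1^2$ at $s_1$.

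Then $m=p(0)$. By symmetry, $\sqrt m$ is an eigenvector of the matrix $M$ from Appendix A. It is positive, so it belongs to the largest eigenvalue, and $D^\star=D(m)$. Since $d(p(s),m)=\frac12(1-\sqrt{1-s^2})\ge s^2/4$, we have

$$D^\star\ge s_0^2N/2.\tag{10}$$

**Arbitrary mechanisms.** Write $X_1(p(s))=e^{v(s)+y(s)}$, and write the geometric mean of the other entries as $e^{v(s)-y(s)}$. The bettor's utility is $V(s)=v(s)+sy(s)$. By (3), $V$ is nonnegative and convex, with subgradient $y(s)$.

The AM–GM inequality and $1-z\le-\log z$ give

$$1-m\cdot X\le1-e^v\cosh y\le sy-\log\cosh y-V .$$

Condition on $s>0$, the other half being symmetric. As $V(s)\ge\int_{s_0}^sy$, Fubini's theorem gives

$$\mathbb E[V\mid s>0]\ge\int_{s_0}^{s_1}y(s)\frac{s_0^2}{s^2}\,ds=\int_{s_0}^{s_1}\frac{s\,y(s)}2f(s)\,ds .$$

Let $I(z)=\sup_y(zy-\log\cosh y)$. Then $I(0)=I'(0)=0$ and $I''(z)=1/(1-z^2)$. So $I(z)\le z^2/(2(1-s_1^2))$ for $|z|\le s_1$, and

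$$m\cdot u\le\int_{s_0}^{s_1}I(s/2)f(s)\,ds+\frac{s_0^2}{s_1^2}I(s_1)\le\frac{s_0^2(N+2)}{4(1-s_1^2)} .$$

By (10), the share of $D^\star$ is at most $(\frac12+\frac1N)/(1-s_1^2)$.

**Binary fixed odds.** At price $a_1=(1+r)/2$, a Kelly bettor stakes $(p_1-a_1)_+/(1-a_1)$ on outcome 1. The expected profit from these bets under $m$ is $r\,\mathbb E[(s-r)_+]/(1-r^2)$.

This is nonpositive unless $0<r<s_1$, in which case $\mathbb E[(s-r)_+]\le s_0^2/(2r)$. Adding the bets on outcome 2 gives $m\cdot u\le s_0^2/(1-s_1^2)$. By (10), the share is at most $2/(N(1-s_1^2))$.

Both claims follow by taking $s_1$ small and $N$ large. ∎

## D Proof of Theorem 4.1

The function $G_a$ is concave and homogeneous, satisfies $G_a(Z)\le a\cdot Z$, and has gradient $a$ at $\mathbf 1$. So (6) is a book quoting $a$. The case $\lambda=1$ is fair odds, so assume $\lambda<1$.

By monotonicity, there is a unique $k>0$ with

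$$\sum_ia_i\log(1-\lambda+\lambda L_i/k)=0.\tag{11}$$

Put $X=\lambda L+(1-\lambda)k\mathbf 1$. Equation (11) says that $G_a(X)=k$. Hence $P_a^\lambda(X)=1$, and

$$\partial_iP_a^\lambda(X)=\frac{a_i}\lambda\Big(1-\frac{(1-\lambda)k}{X_i}\Big)=\frac{p_i}{X_i}.$$

So (2) holds, and $X$ is the response. It follows that $u_i=1-\lambda m_i/a_i-(1-\lambda)\mathbb E[k]$. This is independent of $i$ exactly when $a=m$, and it then equals $(1-\lambda)\mathbb E[1-k]$.

Now let $\lambda=\lambda^\star$. For $y\ge0$, define

$$\psi(y)=\lambda(y^2-1)-\lambda^2(y-1)^2-\log(1-\lambda+\lambda y^2).$$

We have $\psi(1)=0$, and $\psi(0)=0$ by the definition of $\lambda^\star$. Also,

$$\psi'(y)=\frac{2\lambda^2(y-1)\,[(1-\lambda)(y^2-1)+y]}{1-\lambda+\lambda y^2}.$$

The bracket is increasing and has one root in $(0,1)$. So $\psi$ rises, then falls until $y=1$, then rises again. Hence $\psi\ge0$.

Apply this at $y=\sqrt{L_i/k}$ and average using (11). After multiplying by $k/\lambda$, we obtain

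$$1-k\ge\lambda(1-2\beta\sqrt k+k)\ge\lambda(1-\beta^2).$$

At $a=m$, this gives $u_i\ge\lambda^\star(1-\lambda^\star)D(m)$. ∎

## E Proof of Theorem 4.2

Fix $\alpha\in(0,1)$. For $0<\ell<1/\alpha$, let $p(\ell)$ put probability $\alpha\ell$ on outcome 1 and divide the rest equally. Set $a=p(1)$, and suppose that a mechanism has the stated guarantee. Let $x(\ell)=X_1(p(\ell))$, and let $z(\ell)$ be the geometric mean of the other entries.

**Step 1: Replacing $D^\star$ by $D(a)$.** The crowd concentrated at $a$ gives $X(a)\le\mathbf 1$, and then (3) gives $X(a)=\mathbf 1$.

Take a finitely supported crowd with mean $a$, and mix it with the point mass at $a$, using weights $h$ and $1-h$. This multiplies $u$ by $h$. The matrix of Appendix A becomes $(1-h)\sqrt a\sqrt a^{\,\top}+hM$. Its largest eigenvalue is simple at $h=0$, and so equals $1-hD(a)+O(h^2)$. Letting $h\to0$ shows that the original crowd has $u_i\ge\rho D(a)$ for all $i$.

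**Step 2: Linear bounds.** By Step 1 and AM–GM, each of the functions

$$F(\ell)=x(\ell)-1\qquad\text{and}\qquad F(\ell)=z(\ell)+\rho\,d(p(\ell),a)-1$$

vanishes at $1$ and has nonpositive expectation under every two-point law with mean $1$. This means that $F(\ell_+)/(\ell_+-1)\le F(\ell_-)/(\ell_--1)$ whenever $\ell_-<1<\ell_+$. So there are real numbers $\lambda,\sigma$ with

$$x(\ell)\le1+\lambda(\ell-1),\qquad z(\ell)+\rho\,d(p(\ell),a)\le1-\sigma(\ell-1).\tag{12}$$

By (3) and $\log x\le x-1$,

$$0\le(\ell-1)\big(\alpha\ell\lambda-(1-\alpha\ell)\sigma\big).$$

Letting $\ell\to1$ from both sides gives $\sigma=\alpha\lambda/(1-\alpha)$. The right side then equals $\sigma(\ell-1)^2$, so $\lambda\ge0$. Positivity of $x$ near $0$ gives $\lambda\le1$.

**Step 3: Bettors who doubt outcome 1.** Put $r=\alpha\ell/(1-\alpha\ell)$. By (3), the function $V=r\log x+\log z$ is convex in $r$ with subgradient $\log x$. It vanishes at $\ell=1$. For $\ell<1$ we have $x\le1$ and $dr/d\ell\ge\alpha$. Therefore

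$$z(\ell)-1\ge\log z(\ell)\ge V\ge-\alpha\int_\ell^1\log(1-\lambda+\lambda s)\,ds .$$

Substitute this into (12) and let $\ell\to0$, so that $d(p(\ell),a)\to\alpha$. We get

$$\rho\le\frac{\alpha}{1-\alpha}+R(\lambda),\qquad\text{where }R(\lambda)=\lambda+\int_0^1\log(1-\lambda s)\,ds .$$

For $0<\lambda<1$,

$$R(\lambda)=\lambda-1-\frac{1-\lambda}\lambda\log(1-\lambda),\qquad R'(\lambda)=\frac{\lambda+\lambda^2+\log(1-\lambda)}{\lambda^2}.$$

The function $R$ is strictly concave, so its maximum is $R(\lambda^\star)=\rho^\star$. Taking $\alpha$ small contradicts $\rho>\rho^\star$. ∎

## F Proof of Theorem 4.3

Let $\mathcal T=\{v:v\cdot\mathbf 1=0\}$. For $a+v\in\Delta$, write

$$X(a+v)=B(v)+f(v)\mathbf 1,\qquad\text{where }f(v)=a\cdot X(a+v).$$

Then $B(v)\in a^\perp$. The hypothesis says that $\mathbb E[B(v)]=0$ if and only if $\mathbb E[v]=0$.

**Step 1: Linearity.** Two-point crowds give $B(-cv)=-cB(v)$ for small $c>0$. Using this, any linear relation among vectors $v$ can be rewritten with positive coefficients, and is then preserved by $B$. So $B$ extends to a linear map $\mathcal T\to a^\perp$. One-point crowds show that it is injective, and hence bijective.

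**Step 2: Smoothness.** The utility $V(v)=(a+v)\cdot\log X(a+v)$ is convex, hence continuous, and has subgradient $\log X$.

For each $v$, the map $c\mapsto(a+v)\cdot\log(Bv+c\mathbf 1)$ is onto $\mathbb R$ and has positive derivative. By the implicit function theorem, $f(v)$ is a smooth function of $(v,V(v))$. So if $V$ is $C^r$ for some $r\ge0$, then its subgradient $\log X$ is $C^r$, and $V$ is $C^{r+1}$. Hence $V$ and $X$ are smooth.

**Step 3: The form of $B$.** Since the book quotes $a$, we have $f\le1=f(0)$, and so $\nabla f(0)=0$. For $h,v,z\in\mathcal T$, differentiating $\partial_hV=h\cdot\log X$ gives

$$\partial_v\partial_hV(0)=\sum_ih_i(Bv)_i,\qquad\partial_z\partial_v\partial_hV(0)=-\sum_ih_i(Bv)_i(Bz)_i .$$

Both expressions are symmetric in $h$ and $v$. So the vector with entries $h_i(Bv)_i-v_i(Bh)_i$ is orthogonal to $\mathbf 1$ and to all of $a^\perp$. It must be zero.

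Fixing an $h$ with no zero entry gives $(Bv)_i=c_iv_i$ for constants $c_i$. Since $a\cdot Bv=0$ on $\mathcal T$, the products $a_ic_i$ have a common value $\lambda$. Convexity of $V$ and injectivity of $B$ give $\lambda>0$.

**Step 4: The fee.** We now have $X=\lambda L+c(p)\mathbf 1$, with $c(a)=1-\lambda$. The identity $\partial_hV=h\cdot\log X$ implies $p\cdot\partial_h\log X=0$. Substituting $\lambda p_i=a_i(X_i-c)$ and $a\cdot X=\lambda+c$ gives

$$\partial_hc=c\,\partial_h\log G_a(X).$$

So $c/G_a(X)$ is constant, and $c=(1-\lambda)G_a(X)$.

For $p\ne a$, we have $G_a(X)<a\cdot X=\lambda+(1-\lambda)G_a(X)\le1$. This forces $\lambda\le1$. Thus $X$ is the response found in Appendix D. ∎

## G Proof of Theorem 5.1

### Step 1: Elicitation and solvency

Let $C$ be the set (7). It is compact and downward closed, and it contains $\mathbf 1$. It is convex, because a product of positive powers with total exponent below one is concave. By AM–GM, $a\cdot Z\le1$ on $C$. So the gauge of $C$ is a book.

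Logarithmic utility separates over the two factors in (7). The response is therefore

$$Y(p)=\big(X(p)^{1-2\zeta}L^\zeta\big)^\theta,$$

where $X$ is the response to $P_{a,\gamma}$.

For $p'\ne p$, we have $p\cdot\log X(p')\le p\cdot\log X(p)$ and $p\cdot\log(p'/a)<p\cdot\log(p/a)$. Hence $Y$ is injective. As $Y(a)=\mathbf 1$, the book quotes $a$.

Suppose that $p\ne a$. We know that $\sum_ip_i/X_i\le1$ and $\sum_ip_i/L_i=1$. Applying AM–GM to $1/X_i$, $1/L_i$ and $1$ then gives $\sum_ip_i/Y_i<1$. If the bettor kept cash $c>0$ and bought $Z=wY-c\mathbf 1$, then (2) would give $P_{a,\gamma,\theta}(Z)>w-c$, which they cannot afford. So they buy the ticket $wY(p)$. Its cost reveals $w$, and injectivity reveals $p$. The case $p=a$ is covered by our convention.

Let $X_t$ and $L_t$ be the values of $X$ and $L$ in round $t$, and define

$$\pi_{t,i}=w_t\big[(1-2\zeta)(1-X_{t,i})+\zeta(1-L_{t,i})\big].$$

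By AM–GM,

$$U_{t,i}-U_{t-1,i}\ge\theta_t\pi_{t,i}.\tag{13}$$

Both $X_{t,i}$ and $L_{t,i}$ are at most $1/a_{t,i}$. So the right side is at least $-\theta_t/a_{t,i}\ge-r_{t-1}/2$. By induction, $r_t>0$ and $\theta_t>0$ for all $t$. This proves Part 1.

### Step 2: Convergence of the quote

Put $\kappa=\frac12\mathbb E[w_1]D(m)\le\frac12$ and $S=\sqrt{T\Lambda}$. Consider the following bounds, for all $t\le T$ and all $i$:

$$\sum_{s\le t}w_sp_{s,i}\ge t\tau-\sqrt{t\Lambda},\qquad\Big|\sum_{s\le t}w_s(p_{s,i}-m_i)\Big|\le\sqrt{t\Lambda},\qquad\Big|\sum_{s\le t}w_sd(p_s,m)-2\kappa t\Big|\le\sqrt{t\Lambda}.$$

Each summand lies in an interval of length one. By Hoeffding's inequality, some bound fails with probability at most $4nTe^{-2\Lambda}\le\delta$. Assume from now on that all of them hold.

Since $\sqrt{t\Lambda}=\sqrt{bt\tau}\le(b+t\tau)/2$, each entry of the numerator of $a_{t+1}$ is at least $(b+t\tau)/2$. The denominator lies between $n(b+t\tau)/2$ and $nb+t$. Using $n\tau\le1$, we get $a_{t+1,i}\ge\tau/2$ and

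$$|a_{t+1,i}-m_i|\le\frac{2(nb+\sqrt{bt\tau})}{n(b+t\tau)}\le3\sqrt{\frac b{b+t\tau}}\le\frac3\tau\sqrt{\frac\Lambda{t+1}} .$$

This is the claim about the quote. It also gives $\sum_{t\le T}\|a_t-m\|_\infty\le6S/\tau$.

### Step 3: Profit over any interval

We show that, for every interval $\mathcal I$ of rounds and every $i$,

$$\sum_{t\in\mathcal I}(\pi_{t,i}-\kappa)\ge-K.\tag{14}$$

Lemma 3.1 gives

$$\pi_{t,i}\ge(1-2\zeta)\,w_t\Big[\tfrac12d(p_t,a_t)-J_{t,i}+\sum_ja_{t,j}\gamma_{t,j}J_{t,j}\Big]-\tfrac12w_t(L_{t,i}-1).$$

We bound the sum of each term over $\mathcal I$, using $m_i\ge\tau$ and $n\le1/\tau$.

*Disagreement.* We have $|d(p,a)-d(p,m)|\le2\|\sqrt a-\sqrt m\|_2\le2\|a-m\|_\infty/\tau$. By Step 2,

$$\sum_{\mathcal I}\tfrac12w_td(p_t,a_t)\ge\kappa|\mathcal I|-7S/\tau^2 .$$

*Corrections.* By Lemma 3.1, an entry of $Q$ moves by at most $\frac12$ per round. It cannot decrease when it is at most $0$, and it cannot increase when it is at least $\sqrt T$. So it stays in $[-\frac12,\sqrt T+\frac12]$, and $\sum_{\mathcal I}w_tJ_{t,i}\le2\sqrt T$.

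*Weighted corrections.* Let $F(0)=0$, and let $F'(q)$ be $q/\sqrt T$ clipped to $[0,1]$. Then $0\le F\le\sqrt T$ on the range above. As $F'$ is $T^{-1/2}$-Lipschitz,

$$F(Q_{t,j})-F(Q_{t-1,j})\le\gamma_{t,j}w_tJ_{t,j}+\frac1{8\sqrt T}.$$

Hence $\sum_{\mathcal I}\gamma_{t,j}w_tJ_{t,j}\ge-2\sqrt T$. Average this with weights $m_j$, and then replace $m_j$ by $a_{t,j}$. The result is

$$\sum_{\mathcal I}w_t\sum_ja_{t,j}\gamma_{t,j}J_{t,j}\ge-2\sqrt T-3S/\tau^2 .$$

*Imbalance.* Write $L_{t,i}-1=(p_{t,i}-m_i)/m_i+p_{t,i}(1/a_{t,i}-1/m_i)$. By Step 2,

$$\sum_{\mathcal I}\tfrac12w_t(L_{t,i}-1)\le S/\tau+6S/\tau^3\le7S/\tau^3 .$$

The factor $1-2\zeta$ costs at most a further $2\zeta\kappa T\le\sqrt T/4$. The errors total at most $22S/\tau^3=K$, which proves (14).

### Step 4: Growth of the reserve

We claim that $\theta_t=\min\{1,H_{t-1}/(2K)\}$ for all $t$. Since $a_{t,i}\ge\tau/2$ and $K\ge4/\tau$, this holds whenever $r_{t-1}\ge H_{t-1}/2$. In particular, it holds at $t=1$.

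Suppose it holds up to round $t$. Then $\theta_1\le\dots\le\theta_t$. Summation by parts, with (13) and (14), gives for $0\le s\le t$

$$U_{t,i}-U_{s,i}\ \ge\ \kappa\sum_{s<v\le t}\theta_v-K\theta_t\ \ge\ \kappa\sum_{s<v\le t}\theta_v-H_t/2.\tag{15}$$

Choosing $s$ with $r_s=H_t$ gives $r_t\ge H_t/2$. This completes the induction.

Let $y_t=\varepsilon+\kappa\sum_{v\le t}\theta_v$. Taking $s=0$ in (15) gives $H_t\ge r_t\ge y_t-H_t/2$. Therefore $\theta_{t+1}\ge\min\{1,y_t/(3K)\}$.

Let $N$ be the number of rounds with $y_{t-1}<3K$. These are the first $N$ rounds, and each multiplies $y$ by at least $1+\kappa/(3K)\ge e^{\kappa/(6K)}$. So

$$\kappa N\le\kappa+6K\log(3K/\varepsilon).$$

In all later rounds, $\theta_t=1$. The first inequality in (15), with $s=0$ and $t=T$, now gives

$$U_{T,i}\ge\kappa(T-N)-K\ge\kappa T-K\big(2+6\log(3K/\varepsilon)\big).\qquad∎$$
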